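# When can prophets rebalance in prediction markets?

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who outscores a liquid prediction market can earn positive expected profit by placing the proper bet of Gu et al. (2026) and holding it to resolution. Traders often rebalance instead, resetting their position to a target computed from recent forecasts and prices. We determine how much accuracy this requires. Suppose an event with at least three outcomes trades for $T$ rounds. In every round the forecaster's error is at most $\kappa$ times the market's, as measured by a smooth proper scoring rule with nondegenerate curvature. We prove that no strategy whose position depends only on the last $M$ forecasts and prices can guarantee positive expected profit once $\kappa$ exceeds $(c^*+o(1))M/T$. Here $T/M\to\infty$, and $c^*\approx2.388$ is an explicit constant. For the Brier score in a frictionless market the bound is sharp, and it is attained by sizing bets as roughly the $0.44$th power of the margin. Rebalanced proper betting has constant $2$. We also show that proper rebalancing is safe for a perfect forecaster at all horizons exactly when the Bregman divergence is jointly convex, which fails for the spherical score. With two outcomes and any positive tolerance for error, only flat stakes can be rebalanced safely at all horizons.

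## 1 Introduction

Prediction markets are meant to reward traders who know more than the price does. For automated market makers this follows from the theory of market scoring rules (Hanson, 2003). Gu et al. (2026) extend the guarantee to general markets with enough liquidity. If a forecast $p$ outscores the price $q$ under a proper scoring rule with potential $G$, then the *proper bet* $\nabla G(p)-\nabla G(q)$ has positive expected profit. It is essentially the only bet with this property.

Most events, however, trade for many rounds, and Gu et al. offer two strategies for that case. The *fundamental* strategy adds a proper bet in every round and holds all of them to resolution. It inherits the one-round guarantee, but its inventory can grow with the horizon. The *momentum* strategy holds only the current proper bet, and is the one used in their live pilot. Its guarantee assumes an edge in predicting the *next price*, whereas the pilot's forecaster is asked to predict the *outcome*.

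One would like a strategy that discards old bets and still needs only an edge on the outcome. The momentum strategy is not one: it can lose in two rounds although the forecaster beats the market in both (Example 1). This leaves open whether a different position size, a different scoring rule, or a better forecaster would repair the guarantee.

**Our main result** gives the limit of such repairs. Say that the forecaster has *relative error* $\kappa$ if, in every round, her excess expected loss is at most $\kappa^2$ times the market's. Thus $\kappa=1$ is the hypothesis of Gu et al., and $\kappa=0$ is a perfect forecaster. We work in a frictionless market and with *regular* scoring rules, whose potentials have a continuous, positive definite Hessian.

**Theorem** (Informal version of Theorems 2 and 3). *Consider an event with at least three outcomes and $T$ trading rounds. Under any regular scoring rule, a strategy whose position depends only on the last $M$ forecasts and prices can guarantee positive expected profit only if $\kappa\le(c^*+o(1))M/T$ as $T/M\to\infty$, where*
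$$c^*=\max_{0<a\le1}c(a)\approx2.388,\qquad c(a)=\frac{4}{1+a}\Big(a+\sqrt{a(1-a)}\,\arccos\sqrt a\Big).\tag{1}$$
*Under the Brier score this bound is attained.*

No continuity, boundedness or symmetry is assumed of the strategy. The proof shows that any nonzero safe rebalancing rule can be turned into a safe power law in the margin $p-q$. Power laws are then analyzed exactly by a scalar recursion. The same argument shows that a trader who is promised only $\kappa=1$ needs $M>T/2$.

Our other results locate proper betting within this picture.

**Theorem** (Informal version of Theorems 1, 4 and 5). *Over $2n-1$ rounds, Brier momentum avoids expected losses exactly when $\kappa\le1/n$, and momentum under any other regular scoring rule does no better. For a perfect forecaster, momentum avoids expected losses at all horizons exactly when the Bregman divergence is jointly convex. For two outcomes and $0<\kappa\le1$, the only rebalancing rules that avoid expected losses at all horizons ignore the size of the margin.*

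### 1.1 Additional related work

**Proper betting.** The closest work is Gu et al. (2026), from which we take robust profitability and both sequential strategies (their Appendix C.2). Our results are consistent with their momentum guarantee. They show that its hypothesis about the next price cannot be exchanged for an ordinary edge on the outcome.

**Rebalancing.** Farmer and Joshi (2002) study the price dynamics induced by positions that depend on perceived mispricing. Liu and Longstaff (2004) show that a widening mispricing can cause losses under collateral constraints. Our trader has no such constraint, and her losses persist at resolution. Pal and Wong (2016) use cyclical monotonicity to characterize the price-dependent portfolios that outperform a diverse and volatile market. Our treatment of perfect forecasters adapts that approach, and the underlying construction of Rockafellar (1970, Theorem 24.8), to a moving forecast. Our main theorem concerns finite horizons and erroneous forecasts, where cycles cannot be repeated indefinitely.

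**Analytic tools.** Bauschke and Borwein (2001) study joint convexity of Bregman divergences. The positive half of Theorem 1 uses the discrete Opial inequality of Lasota (1968), whose short proof we include. Extracting a common eigenvector from a cone with a compact base is a classical device, going back to Krein and Rutman (1948) and used in potential theory by Conze and Guivarc'h (1974).

## 2 Preliminaries

**Notation.** An event has $K\ge2$ outcomes. Let $\Delta$ be the probability simplex, $\Omega$ its relative interior, and $\mathbf 1_y$ the indicator vector of outcome $y$. Buying one share of every contract has no effect on profit, so we take positions and gradients in $V=\mathbf 1^\perp\cong\mathbb R^{K-1}$. Norms are Euclidean. A *state* is a forecast–price pair $(p,q)\in\Omega^2$ with $p\ne q$.

**Scoring rules.** A proper scoring rule has the form $S(p,y)=G(p)+\nabla G(p)\cdot(\mathbf 1_y-p)$ with $G$ convex (Gneiting and Raftery, 2007). If the truth is $r$, the excess expected loss from reporting $p$ is
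$$D_G(r,p)=G(r)-G(p)-\nabla G(p)\cdot(r-p).$$
We call $S$ *regular* if $G$ is continuous on $\Delta$ and $C^2$ on $\Omega$, with Hessian positive definite on $V$. The Brier, logarithmic and spherical scores are regular. For the Brier score, $D_G(r,p)=\|r-p\|^2$.

**Markets over time.** A *scenario* of length $T$ consists of a finite probability space, a filtration $(\mathcal F_t)_{t\le T}$, an outcome $y$, and adapted states $(p_t,q_t)$. The truth in round $t$ is $r_t=\mathbb E[\mathbf 1_y\mid\mathcal F_t]$. For $\kappa\in[0,1]$, the scenario has *relative error at most $\kappa$* if almost surely
$$D_G(r_t,p_t)\le\kappa^2D_G(r_t,q_t)\qquad\text{for all }t.$$
A scenario is *static* if the filtration is trivial. In that case the truth is constant and the states are deterministic.

A trader who holds $x_t$ in round $t$ has expected profit
$$\pi=\mathbb E\sum_{t=1}^Tx_t\cdot(q_{t+1}-q_t),\qquad q_{T+1}=\mathbf 1_y.$$
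Fees and slippage along the same price path only reduce $\pi$, so our negative results remain true with these costs. Let $m_t=r_t-q_t$ be the mispricing, with $m_{T+1}=0$. Since $r_1,\dots,r_T,\mathbf 1_y$ is a martingale,
$$\pi=\mathbb E\sum_{t=1}^Tx_t\cdot(m_t-m_{t+1}).\tag{2}$$

**Definition 1** (Memory and rebalancing). A strategy has *memory $M$* if $x_t$ is a fixed function of the list of the last $\min(t,M)$ states. A *rebalancing rule* is a strategy with memory one, written $x_t=x(p_t,q_t)$.

**Definition 2** (Safety). A strategy is *safe at $(T,\kappa)$* if $\pi\ge0$ in every scenario of length $T$ with relative error at most $\kappa$. It is *robustly profitable at $(T,\kappa)$* if $\pi>0$ in every such scenario.

Repeating a round does not change the profit of a rebalancing rule. For such rules, both properties therefore pass to shorter horizons.

## 3 A theory of rebalancing for prediction markets

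The momentum strategy is the rebalancing rule $s_G(p,q)=\nabla G(p)-\nabla G(q)$. Its weakness is that an accurate forecaster may overstate a small mispricing and understate a large one.

**Example 1** (Accurate forecaster + momentum can lose). Let YES have true probability $0.5$. In the first round, let the YES forecast and price be $(0.55,0.40)$, and in the second let them be $(0.33,0.30)$. The forecast is closer to the truth both times. Brier momentum holds a net $4(p-q)$ YES shares, which is $0.60$ and then $0.12$. Its expected profit is $0.60(-0.1)+0.12(0.2)=-0.036$. Each further repetition of the two rounds loses another $0.048$.

It is natural to respond by making the position less sensitive to the margin.

**Definition 3** (Power rule). The *power rule* with exponent $a$ is $x(p,q)=f_a(p-q)$, where $f_a(z)=\|z\|^{a-1}z$.

Up to scale, Brier momentum is the case $a=1$.

**Lemma 1.** *Under the Brier score, the power rule $f_a$ is safe at $(T,\kappa)$ if and only if*
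$$\sum_{t=1}^Tf_a(z_t)\cdot(m_t-m_{t+1})\ge0\tag{3}$$
*for all nonzero $m_1,z_1,\dots,m_T,z_T\in\mathbb R^{K-1}$ with $\|z_t-m_t\|\le\kappa\|m_t\|$, where $m_{T+1}=0$.*

*Proof.* Sufficiency follows from (2) with $z_t=p_t-q_t$. For necessity, fix $r\in\Omega$ and put $q_t=r-\epsilon m_t$ and $p_t=q_t+\epsilon z_t$. For small $\epsilon$ this is a static scenario with truth $r$, and its profit is $\epsilon^{1+a}$ times the sum in (3). ∎

### 3.1 Proper rebalancing and its exact tolerance for error

**Theorem 1.** *Let $K\ge2$ and $T=2n-1$. Under the Brier score, momentum is safe at $(T,\kappa)$ if and only if $\kappa\le1/n$. Under every regular scoring rule, momentum is unsafe at $(T,\kappa)$ if $1/n<\kappa\le1$.*

The losing scenario moves the price steadily away from the truth and then back.

**Lemma 2.** *If $a\ge1$, $T=2n-1$ and $1/n<\kappa<1$, then (3) fails for a sequence of scalars.*

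*Proof.* Let $m_t$ run through $1,2,\dots,n,n-1,\dots,1$. Take $z_t=(1+\kappa)m_t$ for $t<n$ and $z_t=(1-\kappa)m_t$ for $t\ge n$. The sum in (3) is
$$\sum_{i=1}^n\big((1-\kappa)i\big)^a-\sum_{i=0}^{n-1}\big((1+\kappa)i\big)^a.$$
At $\kappa=1/n$, the two sums run over $n$-term arithmetic progressions with the same mean, and the second has the larger step. Pair each term with its reflection about the mean. Convexity of $u\mapsto u^a$ then shows that the difference is at most zero. It is strictly decreasing in $\kappa$. ∎

*Proof of Theorem 1.* For the negative statement, take the scalars of Lemma 2 with $a=1$ and a parameter $\kappa'\in(1/n,\kappa)$. Fix $r\in\Omega$ and a nonzero $v\in V$, and put $q_t=r-\epsilon m_tv$ and $p_t=q_t+\epsilon z_tv$. As $\epsilon\to0$, the ratio $D_G(r,p_t)/D_G(r,q_t)$ tends to $\kappa'^2<\kappa^2$, and
$$\pi/\epsilon^2\to\big(v^\top\nabla^2G(r)v\big)\sum_tz_t(m_t-m_{t+1})<0.$$

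For the positive statement we verify (3) with $a=1$. Put $m_0=0$ and $d_t=\|m_{t+1}-m_t\|$ for $0\le t\le T$. Then $\sum_tm_t\cdot(m_t-m_{t+1})=\frac12\sum_td_t^2$. Bound $\|m_t\|$ by $\sum_{s<t}d_s$ when $t\le n$, and by $\sum_{s\ge t}d_s$ when $t>n$. Using $2d_sd_t\le d_s^2+d_t^2$, we get
$$\sum_{t=1}^T\|m_t\|d_t\le\sum_{0\le s<t\le n}d_sd_t+\sum_{n<t\le s\le T}d_sd_t\le\frac n2\sum_{t=0}^Td_t^2.$$
The sum in (3) is therefore at least $\frac12(1-\kappa n)\sum_td_t^2$. ∎

For example, a guarantee over nineteen rounds requires forecasts ten times closer to the truth than the price.

### 3.2 With three or more outcomes, power rules tolerate the most error

Define
$$\kappa_T=\sup\{\kappa\in[0,1]:\text{some }f_a\text{ with }a>0\text{ is safe at }(T,\kappa)\text{ under the Brier score with }K=3\}.$$
This sequence is nonincreasing, and Theorem 1 gives $\kappa_1=1$ and $\kappa_T>0$. Although it is defined through one family of rules and one score, it limits all rules under all regular scores.

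**Theorem 2** (The limit of rebalancing). *Let $K\ge3$.*

1. *Under any regular scoring rule, if $\kappa_T<\kappa\le1$, then every rebalancing rule that is not identically zero has strictly negative expected profit in some static scenario of length $T$ and relative error at most $\kappa$.*
2. *Under the Brier score, if $\kappa<\kappa_T$, then some power rule is robustly profitable at $(T,\kappa)$.*
3. *We have $\kappa_2<0.93$ and $\lim_{T\to\infty}T\kappa_T=c^*$, with $c^*$ as in (1).*

The proof has three ingredients. The first replaces an arbitrary rule by a power rule.

**Proposition 1** (Reduction to power rules). *Let $K\ge3$, $T\ge2$ and $0<\kappa<1$, and let $S$ be regular. Suppose a nonzero rebalancing rule has nonnegative profit in every static scenario of length $T$ and relative error at most $\kappa$. Then (3) holds in $\mathbb R^2$ for some $a>0$.*

*Proof sketch.* A two-round scenario bounds one position in terms of another whenever the price moves toward the truth. In the plane, the forecast can travel around the price while the price barely moves, and such comparisons then connect any two states. As a result, suitably normalized safe rules form a compact convex set. Zooming in on a point makes the scoring rule quadratic. A fixed-point argument then yields a safe rule that is invariant under translations, equivariant under rotations and reflections, and homogeneous. Such a rule is a power rule. Appendix A.1 gives the full proof.

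The second ingredient decides exactly when a power rule is safe. For $a>0$ and $0\le\kappa<1$, let
$$F(w)=\min_{|\ell-1|\le\kappa}\Big\{\frac{1+a}{2}\,\ell^{a-1}(\ell^2+1-\kappa^2)-a\,\ell^{1+a}w^{-1/a}\Big\}\qquad(0<w\le\infty),\tag{4}$$
and let $F(w)=-\infty$ for $w\le0$. Put $w_0=\infty$ and $w_{n+1}=F(w_n)$.

**Lemma 3.** *For $a>0$ and $\kappa<1$, in every dimension at least two, (3) holds if and only if $w_T\ge0$.*

*Proof.* We show by induction that the infimum of the sum in (3), over sequences of length $n$ with given $m_1$, is $w_n\|m_1\|^{1+a}/(1+a)$. By homogeneity, assume $\|m_1\|=1$, and write $\ell=\|z_1\|\in[1-\kappa,1+\kappa]$.

The constraint on $z_1$ reads $z_1\cdot m_1\ge(\ell^2+1-\kappa^2)/2$. In dimension at least two, equality is attainable for every $\ell$ in this range. This proves the case $n=1$.

For length $n+1$, the remaining terms contribute
$$\inf_{m_2\ne0}\Big\{-f_a(z_1)\cdot m_2+\frac{w_n}{1+a}\|m_2\|^{1+a}\Big\}.$$
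This is $-\frac a{1+a}\ell^{1+a}w_n^{-1/a}$ if $w_n>0$, and $-\infty$ otherwise. Adding the first term and minimizing over $\ell$ gives (4). ∎

When $\kappa=0$, the graph of $F$ touches the diagonal at $w=1$, and the iterates never pass that point. A positive $\kappa$ opens a narrow gap. The third ingredient, proved in Appendix A.2, computes the time needed to cross it.

**Proposition 2.** *Let $N(a,\kappa)$ be the largest $n$ with $w_n\ge0$. As $\kappa\downarrow0$, we have $\kappa\sup_{a>0}N(a,\kappa)\to c^*$. Moreover, $\kappa N(a,\kappa)\to c^*$ if $a$ maximizes $c(a)$.*

*Proof of Theorem 2.* We begin with part 3. Suppose $w_2\ge0$. Taking $\ell=1$ in (4) gives $w_1\ge(a/(1+a))^a\ge1/e$. Taking $\ell=\sqrt{1-\kappa^2}$ gives $w_1\le(1+a)\ell^{1+a}$, which is less than $1/e$ when $\ell<1/e$. Hence $\kappa_2\le\sqrt{1-e^{-2}}<0.93$. The limit follows from Lemma 3 and Proposition 2 by taking $\kappa=\gamma/T$, first with $\gamma<c^*$ and then with $\gamma>c^*$.

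In part 1 we have $T\ge2$, and we may decrease $\kappa$ so that $\kappa_T<\kappa<1$. If a nonzero rule never lost, Proposition 1 and Lemma 1 would give $\kappa\le\kappa_T$.

For part 2, choose $\kappa'\in(\kappa,\kappa_T)$ and $a>0$ such that (3) holds for $\kappa'$ in the plane. By Lemma 3 it holds in $\mathbb R^{K-1}$. Take any sequence admissible for $\kappa$ and shrink $z_T$ slightly toward zero. The new sequence is admissible for $\kappa'$, and its sum is strictly smaller because $z_T\cdot m_T>0$. The original sum is therefore positive, and (2) applies. ∎

**Remark 1.** Numerically, the maximum in (1) occurs at $a\approx0.443$. Square-root sizing is almost as good, with $c(1/2)=(4+\pi)/3\approx2.381$, where $\pi$ is the circle constant. Proper betting has $c(1)=2$, in agreement with Theorem 1.

### 3.3 Implications and extensions

#### 3.3.1 The trade-off between memory and accuracy

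Momentum has memory $1$. The fundamental strategy has memory $T$ and is robustly profitable at $\kappa=1$. The next result interpolates between them. Under the Brier score it gives the exact threshold whenever $M$ divides $T$.

**Theorem 3.** *Let $K\ge3$ and $1\le M\le T$. Under any regular scoring rule, no strategy with memory $M$ is robustly profitable at $(T,\kappa)$ if $\kappa_{\lfloor T/M\rfloor}<\kappa\le1$. Under the Brier score, such a strategy exists if $\kappa<\kappa_{\lceil T/M\rceil}$.*

*Proof.* Given a strategy with memory $M$, let $\bar x(\sigma)$ be its position after $M$ consecutive copies of the state $\sigma$. Take a static scenario of length $\lfloor T/M\rfloor$, repeat each state $M$ times, and prolong the last block to reach length $T$. The price changes only at the ends of blocks, so the strategy earns exactly what $\bar x$ earns in the short scenario. If $\bar x$ is identically zero, this profit is zero. Otherwise Theorem 2 makes it negative.

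Conversely, let $f_a$ be robustly profitable at $(\lceil T/M\rceil,\kappa)$. Open the bet $f_a(p_t-q_t)$ in each round, and close it after $M$ rounds or at resolution. This strategy has memory $M$, and its profit is
$$\sum_{t=1}^Tf_a(p_t-q_t)\cdot\big(q_{\min(t+M,T+1)}-q_t\big).$$
The terms in each residue class modulo $M$ form the profit of $f_a$ in a scenario of length at most $\lceil T/M\rceil$. Each class therefore has positive expectation. ∎

Both thresholds are $(c^*+o(1))M/T$ as $T/M\to\infty$. Since $\kappa_2<0.93$, robust profitability at any $\kappa\ge0.93$ requires $M>T/2$.

#### 3.3.2 Perfect forecasters and joint convexity

At $\kappa=0$ the forecast equals the truth, although the truth may move as information arrives. Even then, properness does not make rebalancing safe.

**Theorem 4.** *Let $K\ge2$ and let $S$ be regular. A rebalancing rule $x$ is safe at $(T,0)$ for every $T$ if and only if there is a jointly convex $\Phi:\Omega^2\to[0,\infty)$, vanishing on the diagonal, such that $-x(p,q)$ is a subgradient of $\Phi(p,\cdot)$ at $q$ for every state. In particular, momentum has this property if and only if $D_G$ is jointly convex on $\Omega^2$.*

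The proof is in Appendix A.3. Squared distance and relative entropy are jointly convex, so the Brier and logarithmic scores pass the test. The third score used by Gu et al. does not.

**Example 2** (Perfect forecaster + spherical momentum can lose). Fix a nonzero $v\in V$. If $D_G$ is jointly convex, then
$$p\mapsto v^\top\nabla^2G(p)v=\lim_{\epsilon\to0}2D_G(p+\epsilon v,p)/\epsilon^2$$
is convex. For $G(p)=\|p\|$, this function is $\|v\|^2/\|p\|-(p\cdot v)^2/\|p\|^3$. It has a strict maximum at the uniform distribution, so it is not convex. Hence there is a scenario in which every forecast is exactly right and spherical momentum has negative expected profit.

#### 3.3.3 Binary events force flat stakes

With two outcomes the forecast cannot travel around the price, and the impossibility in Theorem 2 disappears. Write $p,q\in(0,1)$ for the probability and price of YES, and $x$ for the net number of YES shares.

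**Theorem 5.** *Let $K=2$, let $S$ be regular, and fix $0<\kappa\le1$. A rebalancing rule is safe at $(T,\kappa)$ for every $T$ if and only if there are constants $A,B\ge0$ with*
$$x(p,q)=A\quad\text{for }p>q,\qquad x(p,q)=-B\quad\text{for }p<q.$$
*If $A,B>0$, this rule is robustly profitable at every horizon.*

The proof is in Appendix A.4. The case $A=B$ is the market-level sign bet that Gu et al. use as a baseline. Their comparison concerns allocation across events. Theorem 5 concerns one event over time, with an edge in every round.

## 4 Conclusion

An edge on the outcome is enough for a trader who holds her proper bets. With three or more outcomes and a regular scoring rule, a trader whose position depends only on the last $M$ of $T$ rounds needs relative error $O(M/T)$ for the same guarantee. Under the Brier score the best constant is $c^*$, and it is attained by a concave response to the margin.

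These are worst-case statements, and our positive results assume a frictionless market. We have not shown that $c^*$ is attained for scores other than Brier. The lower bound also does not cover strategies that consult a clock or their own inventory, since either can preserve information from outside the window. Finding the best guarantee for such strategies under trading costs is a natural next question.

## A Omitted proofs

### A.1 Proof of Proposition 1

We first describe static scenarios in a form that survives rescaling. Let $U\subseteq\mathbb R^2$ be open and convex. Let $D:U^2\to[0,\infty)$ be continuous and vanish exactly on the diagonal. In this subsection a state is a pair of distinct points of $U$, and a rule maps states to $\mathbb R^2$.

A state $(p,q)$ *fits* $r\in U$ if $D(r,p)<\kappa^2D(r,q)$. This is an open condition on $(p,q,r)$, and it holds when $r=p$. A *test* consists of a point $r$ and $n\le T$ states that fit it. A rule *passes* the test if
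$$\sum_{t=1}^nx(p_t,q_t)\cdot(q_{t+1}-q_t)\ge0,\qquad q_{n+1}=r.$$

If $(p,q)$ fits $r$, it also fits $r\pm\eta e_1$ and $r\pm\eta e_2$ for some $\eta>0$. These four one-round tests give
$$x(p,q)\cdot(r-q)\ge\tfrac\eta2\|x(p,q)\|.\tag{5}$$

**Lemma 4** (Any two positions are comparable). *For any states $\sigma,\sigma'$, there are finitely many tests and a constant $C$ such that every rule passing those tests satisfies $\|x(\sigma')\|\le C\|x(\sigma)\|$.*

*Proof.* Write $\sigma'\preceq\sigma$ for the conclusion. This relation is transitive.

*(a) One step.* Suppose $\sigma=(p,q)$ and $\sigma'=(p',q')$ both fit $r$, and $q'=q+\tau(r-q)$ with $0<\tau<1$. The test that visits $\sigma'$ and then $\sigma$ gives
$$\frac\tau{1-\tau}\,x(\sigma')\cdot(r-q')\le x(\sigma)\cdot(r-q).$$
Together with (5) at $\sigma'$, this yields $\sigma'\preceq\sigma$.

*(b) Moving the forecast.* Fix a state $(p,q)$ and $b\in U\setminus\{q\}$. The set $U\setminus\{q\}$ is path connected. By uniform continuity along a path, it contains points $p=b_0,b_1,\dots,b_k=b$ such that $(b_{i-1},q)$ fits $b_i$ for each $i$. Put
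$$q_0=q,\qquad q_i=q_{i-1}+\tau(b_i-q_{i-1}).$$
For small $|\tau|$, both $(b_{i-1},q_{i-1})$ and $(b_i,q_i)$ fit $b_i$.

If $\tau>0$, step (a) gives $(b,q_k)\preceq(p,q)$. If $\tau<0$, then $q_{i-1}$ lies strictly between $q_i$ and $b_i$, and step (a) gives $(p,q)\preceq(b,q_k)$. In both cases $q_k\to q$ as $\tau\to0$.

*(c) Moving the price.* Let $\sigma=(p,q)$ and $\sigma'=(p',q')$ be arbitrary. By passing through a third state, we may assume $q\ne q'$. Choose $\theta>1$ with $b=q+\theta(q'-q)\in U$. By (b), there are $\tilde q,\tilde q'$ arbitrarily close to $q,q'$ with
$$(b,\tilde q)\preceq\sigma\qquad\text{and}\qquad\sigma'\preceq(b,\tilde q').$$
The point $r=\tilde q+\theta(\tilde q'-\tilde q)$ is then close to $b$, so both $(b,\tilde q)$ and $(b,\tilde q')$ fit it. Step (a) gives $(b,\tilde q')\preceq(b,\tilde q)$, completing the chain. ∎

Call a test *Euclidean* if $U=\mathbb R^2$ and $D(r,p)=\|r-p\|^2$. Let $\mathcal C$ be the set of rules that pass all Euclidean tests, with the topology of pointwise convergence. It is a closed convex cone.

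Put $\nu(x)=x(e_1,0)\cdot e_1$. By (5) and Lemma 4, for each state $\sigma$, finitely many Euclidean tests imply
$$\|x(\sigma)\|\le C_\sigma\,\nu(x).\tag{6}$$
Thus $\nu>0$ on $\mathcal C\setminus\{0\}$, and $\mathcal B=\{x\in\mathcal C:\nu(x)=1\}$ is compact by Tychonoff's theorem.

**Step 1: $\mathcal B$ is nonempty.** Let $x$ be the rule in the proposition, and choose a state with $x(p,q)\ne0$. Since $K\ge3$, the affine hull of the simplex contains a plane through $p$ and $q$ that is parallel to $x(p,q)$. Let $U$ be its intersection with $\Omega$.

Choose affine coordinates on this plane so that $0\in U$ and the Hessian of $G|_U$ at $0$ is $2I$. A position acts linearly on price changes in the plane. Represent this action by a vector in the new coordinates. We obtain a nonzero rule on $U$, still called $x$, that passes all tests for $D=D_G$. By Lemma 4 it is nonzero at every state, so (5) gives $x(e_1/k,0)\cdot e_1>0$ for large $k$. Define
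$$x_k(p,q)=\frac{x(p/k,q/k)}{x(e_1/k,0)\cdot e_1},$$
and set $x_k=0$ at states where the numerator is undefined.

We have $k^2D_G(r/k,p/k)\to\|r-p\|^2$, and fitting is a strict inequality. Hence each Euclidean test is passed by $x_k$ for all large $k$. By (6), the sequence $x_k(\sigma)$ is bounded for each $\sigma$. The sequence $(x_k)$ therefore has a cluster point in the product topology, and this point lies in $\mathcal B$.

**Step 2: common eigenvectors.** Suppose an abelian group of continuous linear maps preserves a nonzero closed convex subcone of $\mathcal C$. We claim that this subcone contains a common eigenvector with positive eigenvalues.

By Zorn's lemma and compactness of $\mathcal B$, it contains a minimal nonzero closed convex invariant subcone $\mathcal M$. The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. For $L$ in the group, apply it to $x\mapsto Lx/\nu(Lx)$ on $\mathcal M\cap\mathcal B$. We obtain $\chi>0$ such that $\{x\in\mathcal M:Lx=\chi x\}$ is nonzero. This closed convex cone is invariant because the group is abelian, so it equals $\mathcal M$. The claim follows.

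**Step 3: translations.** The maps $(L_vx)(p,q)=x(p+v,q+v)$ preserve $\mathcal C$. Step 2 gives $x\in\mathcal B$ with $L_vx=\chi(v)x$, where $\chi>0$ and $\chi(v+v')=\chi(v)\chi(v')$.

Normalize the rules $x(p/k,q/k)$, for $k=1,2,\dots$, to lie in $\mathcal B$. Their eigenvalues under $L_v$ are $\chi(v/k)=\chi(v)^{1/k}$, which tend to $1$. Any cluster point is therefore translation invariant. So the closed convex subcone of rules of the form $f(p-q)$ is nonzero.

**Step 4: rotations and dilations.** Identify $\mathbb R^2$ with $\mathbb C$, so that $u\cdot v=\operatorname{Re}(u\bar v)$. For $\lambda\ne0$, the map $f(z)\mapsto\bar\lambda f(\lambda z)$ preserves this subcone. Indeed, multiplication by $\lambda$ maps Euclidean tests to Euclidean tests, and $(\bar\lambda u)\cdot v=u\cdot(\lambda v)$.

Step 2 gives a rule $f$ in the subcone and a multiplicative function $\chi:\mathbb C\setminus\{0\}\to(0,\infty)$ with
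$$\operatorname{Re}f(1)=1,\qquad f(\lambda)=\chi(\lambda)f(1)/\bar\lambda.$$
For $\lambda$ near $1/2$, use the test with $r=1$ and states $(1/2+\lambda,\,1/2)$ and $(1,0)$. It gives $\operatorname{Re}f(\lambda)\le2$. Since $\operatorname{Re}(f(1)/\bar\lambda)\to2$ as $\lambda\to1/2$, the function $\chi$ is bounded above near $1/2$.

An additive real function that is bounded above on an open set is real-linear. Thus $\zeta\mapsto\log\chi(e^\zeta)$ is real-linear. It vanishes at $2\pi i$, so $\chi(\lambda)=|\lambda|^{1+a}$ for some real $a$. Hence $f=f(1)f_a$. By reflection symmetry, the rule $z\mapsto\overline{f(\bar z)}=\overline{f(1)}f_a(z)$ also lies in $\mathcal C$. Averaging the two gives $f_a\in\mathcal C$.

**Step 5: the exponent is positive.** We have shown (3) for sequences with $\|z_t-m_t\|<\kappa\|m_t\|$, of any length at most $T$. By continuity it also holds with weak inequalities.

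Suppose $a\le0$. Take $m_1=z_1=\epsilon e_1$ and $m_2=e_1$, and let $z_2\ne e_1$ be a unit vector within distance $\kappa$ of $e_1$. The two-round sum is
$$\epsilon^a(\epsilon-1)+z_2\cdot e_1\le\epsilon-1+z_2\cdot e_1,$$
which is negative for small $\epsilon$. Therefore $a>0$. ∎

### A.2 Proof of Proposition 2

For $a\ge1$, Lemma 2 with $n=\lfloor1/\kappa\rfloor+1$ gives $N(a,\kappa)\le2/\kappa$. Since $c^*\ge c(1/2)>2$, it remains to treat $0<a\le1$.

Let $\psi(u)=u-(1+a)+au^{-1/a}$. This function is convex and nonnegative on $(0,\infty)$, with $\psi(1)=\psi'(1)=0$ and $\psi''(1)=(1+a)/a$. For $0<w<\infty$, rearranging (4) gives
$$w-F(w)=\max_{|\ell-1|\le\kappa}\Big\{\ell^a\psi(w\ell^{-a})+\frac{1+a}2\,\ell^{a-1}\big(\kappa^2-(\ell-1)^2\big)\Big\}.\tag{7}$$
Put $\xi_n=(w_n-1)/\kappa$. Taking $\ell=1$ shows that $\xi_n$ decreases by at least $\kappa/2$ per step. In particular, $N=N(a,\kappa)$ is finite.

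**Steps far from $w=1$.** Put $u_n=(w_n-1)/a$. Taking $\ell=1$ in (4) and using $(1+au)^{-1/a}\ge e^{-u}$, we get
$$u_1\le1,\qquad u_{n+1}\le1-e^{-u_n}-\frac{\kappa^2}{2a}\quad(1\le n\le N).$$
Fix $b>0$. We count the indices $1\le n\le N$ with $|u_n|\ge b$ in three groups.

- For $u>0$, we have $1/(1-e^{-u})=\frac12+\frac12\coth(u/2)\ge\frac12+\frac1u$. So $1/u_n$ increases by at least $1/2$ per step while $u_n$ stays positive. At most $2/b$ indices have $u_n\ge b$.
- If $s_n=-u_n>0$, then $s_{n+1}\ge s_n+s_n^2/2+\kappa^2/(2a)$. When $s_n\le1$, this gives $1/s_{n+1}\le1/s_n-1/3$. At most $3/b$ indices have $b\le s_n\le1$.
- When $s_n>1$, we have $s_{n+1}\ge\max\{3s_n/2,\ \kappa^2/(2a)\}$. Since $w_n\ge0$ means $s_n\le1/a$, at most $2+\log_{3/2}(2/\kappa^2)$ indices have $s_n>1$.

Taking $b=R\kappa/a$, we obtain for every $R>0$
$$\kappa\cdot\#\{1\le n\le N:|\xi_n|\ge R\}\le5a/R+O\big(\kappa\log(2/\kappa)\big),\tag{8}$$
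with an absolute implied constant.

**Small exponents.** At most $4R/\kappa+1$ indices have $|\xi_n|\le R$. With $R=\sqrt a$, inequality (8) gives $\kappa N\le9\sqrt a+o(1)$, uniformly in $a$. This is at most $1.8+o(1)$ for $a\le1/25$.

**Steps near $w=1$.** Now let $a\in[1/25,1]$ and fix $R$. All error terms below are uniform in $a$. Substitute $w=1+\kappa\xi$ and $\ell=1+\kappa s$ in (7). For $|\xi_n|\le R$, Taylor's theorem gives
$$\xi_n-\xi_{n+1}=\kappa h_a(\xi_n)+O_R(\kappa^2),\qquad h_a(\xi)=\frac{1+a}2\max_{|s|\le1}\Big\{\frac{(\xi-as)^2}a+1-s^2\Big\}.$$
The function $h_a$ is Lipschitz on bounded sets, uniformly in $a$, and $h_a(\xi)\ge\frac12+\xi^2$. Each such step therefore satisfies
$$\int_{\xi_{n+1}}^{\xi_n}\frac{d\xi}{h_a(\xi)}=\kappa+O_R(\kappa^2).$$

Because $F$ is nondecreasing, the first $\xi_n\le R$ is at least $(F(1+\kappa R)-1)/\kappa=R-O_R(\kappa)$. The first $\xi_n<-R$ is at least $-R-O_R(\kappa)$. For small $\kappa$, all the intervening $w_n$ are positive. Summing over these $O_R(1/\kappa)$ steps gives
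$$\kappa\cdot\#\{1\le n\le N:|\xi_n|\le R\}=\int_{-R}^R\frac{d\xi}{h_a(\xi)}+O_R(\kappa).$$
Combine this with (8), and let first $\kappa\to0$ and then $R\to\infty$. We find that $\kappa N(a,\kappa)\to\int_{\mathbb R}d\xi/h_a(\xi)$, uniformly for $a\in[1/25,1]$.

**The integral.** Maximizing over $s$ gives
$$\frac{2h_a(\xi)}{1+a}=\begin{cases}1+\dfrac{\xi^2}{a(1-a)},&|\xi|<1-a,\\[2mm](|\xi|+a)^2/a,&|\xi|\ge1-a.\end{cases}$$
Hence
$$\int_{\mathbb R}\frac{d\xi}{h_a(\xi)}=\frac4{1+a}\Big(\sqrt{a(1-a)}\arctan\sqrt{\tfrac{1-a}a}+a\Big)=c(a).$$
Finally, $c(a)<2$ for $a\le1/25$, so the maximum in (1) is attained in $[1/25,1]$. Both claims follow. ∎

### A.3 Proof of Theorem 4

At $\kappa=0$ we have $p_t=r_t$, so the forecasts form a martingale.

**Sufficiency.** Since $\Phi$ is finite and convex on a relatively open set, the Hahn–Banach theorem extends the partial subgradient $-x(p,q)$ to a subgradient $(u(p,q),-x(p,q))$ of $\Phi$. For $t<T$ this gives
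$$x_t\cdot(q_{t+1}-q_t)\ge\Phi(p_t,q_t)-\Phi(p_{t+1},q_{t+1})+u(p_t,q_t)\cdot(p_{t+1}-p_t).$$
The last term has mean zero. The final round has conditional expected profit $x_T\cdot(p_T-q_T)\ge\Phi(p_T,q_T)$. Summing gives $\pi\ge\mathbb E\,\Phi(p_1,q_1)\ge0$.

**Necessity.** Put $\Phi(p,p)=0$. For $q\ne p$, let $\Phi(p,q)$ be the infimum of the profit over static scenarios of any length whose truth and forecasts all equal $p$ and whose first price is $q$. Safety gives $0\le\Phi<\infty$. Prepending a round to a scenario, or using the one-round scenario when $q'=p$, shows that
$$\Phi(p,q)\le x(p,q)\cdot(q'-q)+\Phi(p,q')\qquad(q\ne p,\ q'\in\Omega).\tag{9}$$
Thus $\Phi(p,\cdot)$ has the subgradient $-x(p,q)$ at each $q\ne p$, and the subgradient $0$ at $p$. It is therefore convex and continuous.

For joint convexity, let $(p,q)=\sum_{j=1}^2\alpha_j(p^j,q^j)$ be a convex combination. The required inequality is trivial if $p=q$, so assume $p\ne q$. Choose $\tilde q^j\ne p^j$ near $q^j$, and build a scenario in two stages.

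In rounds $i=1,\dots,n$, the truth is $p$ and the price is $q_i=p+\frac in(q-p)$. Put $q_0=p$. Since the price steps are equal, (9) gives for $i<n$
$$x(p,q_i)\cdot(q_{i+1}-q_i)\le\Phi(p,q_{i-1})-\Phi(p,q_i).$$
These rounds earn at most $-\Phi(p,q_{n-1})$ in total.

After round $n$, reveal $j$ with probability $\alpha_j$, and let the truth become $p^j$. Continue with a static scenario from $(p^j,\tilde q^j)$ whose profit is within $\epsilon$ of the infimum. Repeat rounds so that both branches have the same length. Safety gives
$$0\le-\Phi(p,q_{n-1})+x(p,q)\cdot\sum_j\alpha_j(\tilde q^j-q)+\sum_j\alpha_j\Phi(p^j,\tilde q^j)+\epsilon.$$
Letting $n\to\infty$, $\epsilon\to0$ and $\tilde q^j\to q^j$ yields $\Phi(p,q)\le\sum_j\alpha_j\Phi(p^j,q^j)$.

**Momentum.** The gradient of $D_G(q,p)$ in $q$ is $-s_G(p,q)$. If $D_G$ is jointly convex, we may therefore take $\Phi(p,q)=D_G(q,p)$. Conversely, integrating the subgradient along the segment from $p$ to $q$ shows that this is the only possible $\Phi$. ∎

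### A.4 Proof of Theorem 5

**Sufficiency.** The profit decomposition of Gu et al. (2026, Lemma 1) gives
$$s_G(p,q)\cdot(r-q)=D_G(r,q)-D_G(r,p)+D_G(q,p).$$
The right side is positive in every round, so $p_t-q_t$ and $m_t$ have the same nonzero sign. Let $\phi(m)=\max\{Am,-Bm\}$. Then $x_tm_t=\phi(m_t)$ and $x_tm_{t+1}\le\phi(m_{t+1})$. By (2), $\pi\ge\mathbb E\,\phi(m_1)$. This is nonnegative, and it is positive when $A,B>0$.

**Necessity.** The rule is also safe at $\kappa=0$, so Theorem 4 provides a jointly convex, and hence continuous, function $\Phi$.

Fix $p_0>q_0$. Choose open intervals $I\ni p_0$ and $J\ni q_0$ such that every pair in $I\times J$ is a state with relative error at most $\kappa$ for the truth $p_0$. Alternating between two such states $(p,q)$ and $(p',q')$ earns
$$\big(x(p,q)-x(p',q')\big)(q'-q)$$
per cycle. This must be nonnegative, since the cycle can be repeated arbitrarily often. Hence $x(p,q)\ge x(p',q')$ whenever $p,p'\in I$ and $q<q'$ lie in $J$.

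It follows that the functions $x(p,\cdot)$, for $p\in I$, are nonincreasing on $J$, and that any two of them agree outside a countable set. Therefore
$$\Phi(p,q)-\Phi(p,q')=\int_q^{q'}x(p,u)\,du$$
does not depend on $p\in I$. By subdivision, the same holds on every closed rectangle in $\{p>q\}$. By continuity, it also holds on rectangles with a corner on the diagonal. Applying this to $[s,p]\times[q,s]$ gives
$$\Phi(p,q)=\Phi(p,s)+\Phi(s,q)\qquad(q<s<p).$$
So $\Phi(p,q)=H(p)-H(q)$ on $\{p\ge q\}$ for some function $H$. Convexity in $p$ makes $H$ convex, and convexity in $q$ makes it concave. Thus $\Phi(p,q)=A(p-q)$ with $A\ge0$, and $x=A$ on $\{p>q\}$. The region $\{p<q\}$ is symmetric. ∎
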